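\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\avg}{avg}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{A Short Proof of Shah's Bounds on the Highest Elo Rating}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an Elo system, every game moves rating points from one player to another. Suppose that $n$ players start level and that we may choose the pairings and results of $k$ games. Shah determined the highest attainable rating up to an additive constant for $n=2$. Under a tail condition on the system, he also gave upper and lower bounds for general $n$, with a transition at $n=k^{1/3}$. We give a short, self-contained proof of his theorem. The general upper bounds were the difficult part. Here they follow from one observation: if a set of players maximizes its average rating plus $\theta$ times its size, then every member leads every non-member by at least $2\theta$. A refinement gives a new bound. If the reward for beating an opponent rated $z$ points lower is $O(z^{-s})$ for some $s>2$, as it is in the standard Elo system, then the highest rating is $\Theta(k^{1/3})$ for $n=\Omega(k^{1/3})$, with no logarithmic factor.
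\end{abstract}

\section{Introduction}

Elo ratings \cite{elo} are the customary measure of playing strength in chess and many other games. Shah \cite{shah} asked how far they can be inflated: \textbf{if $n$ players start level and $k$ games among them are rigged, how large can one rating become?} This paper gives a simpler proof of his answer.

An Elo system is specified by a \emph{pot function}, which is a non-negative, non-decreasing function $\sigma$ on $\R$ with $\sigma(z)+\sigma(-z)=1$. In particular $\sigma\le1$ and $\sigma(0)=1/2$. The standard choice is the logistic function $\sigma(z)=1/(1+e^{-cz})$ with $c>0$. When players with ratings $r_i$ and $r_j$ meet, they stake $\sigma(r_i-r_j)$ and $\sigma(r_j-r_i)$ points respectively. The winner collects both stakes, and after a draw each player collects half of the total.

Thus in every game, drawn or not, one player $w$ takes some number $t$ of points from another player $\ell$, where
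\begin{equation}\label{eq:game}
0\le t\le\sigma(-z)\le1,\qquad z=r_w-r_\ell\ \text{ before the game}.
\end{equation}
An outright win has $t=\sigma(-z)$. The lead $z$ may be negative, in which case the game is called an \emph{upset}. Our upper bounds use nothing about a game except (\ref{eq:game}).

\subsection{Setting and results}

Throughout, $n\ge2$ and $k\ge1$. All $n$ ratings start at $0$, so they always sum to $0$. Let $R(n,k)$ be the highest rating attainable in $k$ games. It makes no difference whether this means exactly $k$ or at most $k$, since the leader can win any spare games. The bounds are stated in terms of
\[
f(x)=\int_0^x\frac{d\tau}{\sigma(-\tau)}\in[0,\infty],
\qquad
f^{-1}(y)=\sup\{x\ge0: f(x)\le y\}
\qquad(x,y\ge0).
\]
This is the ordinary inverse whenever $y$ is a value of $f$, and it still makes sense if $\sigma$ vanishes somewhere. It is finite because $f(x)\ge2x$. The paper has four further sections.
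\begin{enumerate}
\item[] Section \ref{sec:two} treats two players by following the change in $f$ over one game.
\item[] Section \ref{sec:lower} proves the lower bound for general $n$, using Shah's strategy.
\item[] Section \ref{sec:upper} proves both upper bounds for general $n$. This is the main simplification.
\item[] Section \ref{sec:dis} sharpens the upper bound for light tails and discusses related work. It is not needed for the following theorem.
\end{enumerate}

\begin{theorem}[Shah \cite{shah}]\label{thm:main}
For every pot function $\sigma$,
\[
\frac12f^{-1}(2k)\le R(2,k)\le\frac12f^{-1}(2k-2)+\frac52 .
\]
Suppose further that $\sup_z z\,\sigma(-z)<\infty$ and that $f$ is finite at some positive point. Let $n=h(k)\ge2$. Then there are constants $C_1,C_2>0$ such that, for all large $k$,
\begin{align*}
C_1k^{1/3}&\le R(h(k),k)\le C_2\,k^{1/3}f^{-1}(k)^{1/3} &&\text{if }h(k)=\Omega(k^{1/3}),\\
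C_1h(k)&\le R(h(k),k)\le C_2\,h(k)\,f^{-1}(k/h(k)) &&\text{if }h(k)=o(k^{1/3}).
\end{align*}
\end{theorem}
\begin{proof}
Combine Theorems \ref{thm:two}, \ref{thm:lower} and \ref{thm:upper}. The terms $+2$ in Theorem \ref{thm:upper} are absorbed into $C_2$, because $f^{-1}(y)\ge f^{-1}(1)>0$ for $y\ge1$.
\end{proof}

\begin{remark}
The finiteness condition is implicit in \cite{shah}, where $f$ is treated as invertible. It excludes only the step function with $\sigma(-z)=0$ for all $z>0$. For that function $f^{-1}\equiv0$, so the last two upper bounds cannot hold as written. Theorems \ref{thm:two}, \ref{thm:lower} and \ref{thm:upper} cover it nonetheless.
\end{remark}

Shah's is the only earlier proof that we know. For the general upper bounds, it replaces the games by a continuous path with a weighted length and reflects the path to keep the players sorted. It then eliminates upsets by a rewriting procedure with a long case analysis. Finally it estimates, from above and below, a potential built from the sum of squared ratings and the gaps between consecutive players. We keep the sum of squares and replace everything else by Lemmas \ref{lem:gap} and \ref{lem:growth}. These apply directly to the given sequence of games, upsets included.

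The shape of our potential has a precedent in the cup-game invariants of Kuszmaul and Westover \cite{kw}; see Section \ref{sec:related}.

\section{Case of $n=2$}\label{sec:two}

A win from a lead of $z$ adds $2\sigma(-z)$ to the lead, and the integrand of $f$ at $z$ is $1/\sigma(-z)$. So $f$ should gain about $2$ per game. Monotonicity of the integrand turns this into a lower bound. It also gives an upper bound once the argument of $f$ is shifted by $2$, a shift that Shah uses for general $n$.

\begin{theorem}\label{thm:two}
For every pot function,
\[
\frac12f^{-1}(2k)\le R(2,k)\le\frac12f^{-1}(2k-2)+1 .
\]
\end{theorem}
\begin{proof}
Let $z=r_1-r_2=2r_1$. For the lower bound, let player $1$ win every game. If $\sigma(-z)>0$ before each game, then each game adds at least $2$ to $f(z)$, so $f(z)\ge2k$ at the end. Otherwise $\sigma(-z)=0$ at the end. In both cases $f(x)>2k$ for all $x$ above the final $z$, so the final $z$ is at least $f^{-1}(2k)$.

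For the upper bound, take any sequence of games and let $u=\max(z-2,0)$. After the first game $u=0$. Suppose that a later game, played from lead $z$, raises $u$ to $u'>u$. By (\ref{eq:game}),
\[
u'-u\le2\sigma(-z)\qquad\text{and}\qquad u'\le z .
\]
The integrand of $f$ is therefore at most $1/\sigma(-z)$ on $[u,u']$, and $f(u')\le f(u)+2$. Hence at the end $f(u)\le2k-2$, and $r_1\le u/2+1\le\frac12f^{-1}(2k-2)+1$. The same holds for player $2$.
\end{proof}

\section{Lower bound for general $n$}\label{sec:lower}

The strategy is to \textbf{keep arranging decisive games between equally rated players}. Both the strategy and its analysis by the sum of squares are taken from \cite{shah}. We include the argument for completeness.

\begin{theorem}\label{thm:lower}
For every pot function, $R(n,k)\ge\frac18\min(n,k^{1/3})$.
\end{theorem}
\begin{proof}
Use only $m=\min(n,\lfloor2k^{1/3}\rfloor)\ge2$ of the players. A decisive game between equals replaces ratings $a,a$ by $a+\frac12,a-\frac12$. It keeps all ratings in $\frac12\mathbb Z$ and adds $\frac12$ to $\sum_ir_i^2$. Any $m$ distinct elements of $\frac12\mathbb Z$ span at least $(m-1)/2$, so such a game is available as long as every $|r_i|<(m-1)/4$. If this condition survived $k$ games, we would have
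\[
k/2=\sum_ir_i^2<m^3/16\le k/2 .
\]
So within $k$ games some player has $|r_i|\ge(m-1)/4\ge m/8\ge\frac18\min(n,k^{1/3})$. If this rating is negative, reverse the result of every game, which negates every rating.
\end{proof}

\section{Upper bound for general $n$}\label{sec:upper}

The average rating of a large group is easy to bound. It is $0$ for the group of all players, and for other groups it is controlled by the sum of squares. We show that no individual can get far above such a bound. Write $\avg(A)$ for the average rating of a non-empty set $A$ of players.

\begin{definition}
Fix an integer $1\le m\le n$ and a real number $\theta\ge2$. The \emph{potential} of the current ratings is
\[
\Phi=\max_{1\le|A|\le m}\bigl(\avg(A)+\theta|A|\bigr).
\]
\end{definition}

Taking $A$ to be a single player shows that every rating is at most $\Phi$. The reason for this definition is that a maximizing set, unless it has the full size $m$, is separated from everyone else.

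\begin{lemma}\label{lem:gap}
Suppose that $A$ attains $\Phi$ and $|A|<m$. Then $r_w-r_\ell\ge2\theta$ for all $w\in A$ and $\ell\notin A$.
\end{lemma}
\begin{proof}
Let $p=|A|$ and $\mu=\avg(A)$. Adding $\ell$ to $A$ changes the maximized quantity by $\frac{r_\ell-\mu}{p+1}+\theta$. If $p\ge2$, removing $w$ changes it by $\frac{\mu-r_w}{p-1}-\theta$. Neither change is positive, so
\[
r_\ell\le\mu-\theta(p+1)\qquad\text{and}\qquad r_w\ge\mu-\theta(p-1).
\]
The second inequality also holds for $p=1$, since then $r_w=\mu$. Subtract the first from the second.
\end{proof}

One game can carry very few points up across such a gap, so $\Phi$ grows slowly.

\begin{lemma}\label{lem:growth}
Let $M\ge0$. Suppose that, throughout a sequence of $k$ games, every set of exactly $m$ players has average rating at most $M$. Then every final rating is at most
\[
M+\theta m+k\,\sigma(-\theta).
\]
\end{lemma}
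\begin{proof}
We show by induction that $\Phi\le M+\theta m+j\,\sigma(-\theta)$ after $j$ games. Initially $\Phi=\theta m$. Let $A$ attain $\Phi$ just \emph{after} game $j$. If $|A|=m$, then $\Phi\le M+\theta m$ and we are done.

If $|A|<m$, it is enough to show that game $j$ raised $\avg(A)$ by at most $\sigma(-\theta)$. Say that in this game $w$ took $t$ points from $\ell$. The average can have risen only if $w\in A$ and $\ell\notin A$. In that case, by Lemma \ref{lem:gap}, $w$ leads $\ell$ by at least $2\theta$ after the game. So $w$ led by at least $2\theta-2\ge\theta$ before it. By (\ref{eq:game}), the average rose by $t/|A|\le\sigma(-\theta)$.
\end{proof}

It remains to choose $m$ and $\theta$.

\begin{theorem}\label{thm:upper}
For every pot function,
\[
R(n,k)\le2n\bigl(f^{-1}(k/n)+2\bigr).
\]
If $C=2+2\sup_zz\,\sigma(-z)$ is finite, then also
\[
R(n,k)\le4\,(Ck)^{1/3}\bigl(f^{-1}(k)+2\bigr)^{1/3}.
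\]
\end{theorem}
\begin{proof}
If $y>0$ and $\theta=f^{-1}(y)+2$, then $y<f(\theta)\le\theta/\sigma(-\theta)$, where $\theta/0=\infty$. Hence
\begin{equation}\label{eq:theta}
\sigma(-\theta)\le\theta/y .
\end{equation}

For the first bound take $y=k/n$ and $m=n$. The ratings sum to zero, so Lemma \ref{lem:growth} applies with $M=0$. With (\ref{eq:theta}) it gives $R(n,k)\le\theta n+\theta n$.

For the second bound take $y=k$. By (\ref{eq:game}), a game changes $\sum_ir_i^2$ by $2tz+2t^2\le C$. So $\sum_ir_i^2\le Ck$ at all times, and by Cauchy--Schwarz
\begin{equation}\label{eq:avg}
\avg(A)\le\sqrt{Ck/|A|}\qquad\text{for every non-empty }A .
\end{equation}
Put $\rho=(Ck\theta)^{1/3}$, so that the claim is $R(n,k)\le4\rho$. Let $m=\lceil\rho/\theta\rceil$, and add idle players if $n<m$. By (\ref{eq:avg}), any $m$ players have average at most $\sqrt{Ck\theta/\rho}=\rho$. If $m=1$, this already proves the claim. Otherwise $\theta<\rho$, and Lemma \ref{lem:growth} and (\ref{eq:theta}) give
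\[
R(n,k)\le\rho+\theta m+\theta\le2\rho+2\theta\le4\rho.\qedhere
\]
\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\begin{remark}
The first bound of Theorem \ref{thm:upper} needs no tail condition, whereas its counterpart in \cite{shah} assumes one.

Both bounds also survive, with constants depending on $b$, if the initial ratings are arbitrary numbers in $[-b,b]$. Lemma \ref{lem:growth} then holds for $M\ge b$ with the same proof, and for $m=n$ we can take $M=b$. At most $2k$ players ever play, and their squared ratings sum to at most $(C+2b^2)k$. So (\ref{eq:avg}) holds with right-hand side $b+\sqrt{(C+2b^2)k/|A|}$.
\end{remark}

\section{Discussion}\label{sec:dis}

\subsection{Remaining questions}

For the logistic pot function, $f(x)=x+(e^{cx}-1)/c$. When $n=\Omega(k^{1/3})$, Theorem \ref{thm:main} therefore leaves a gap of order $(\log k)^{1/3}$. Shah asks whether the gap between his bounds can be closed. In this range of $n$, and for light tails, it can. We make the reward for size in $\Phi$ concave and then average over $\theta$.

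\begin{theorem}\label{thm:sharp}
Suppose that $\sigma(-z)=O(z^{-s})$ as $z\to\infty$, for some $s>2$. Then $R(n,k)=O(k^{1/3})$ uniformly in $n$. Hence $R(n,k)=\Theta(k^{1/3})$ for $n=\Omega(k^{1/3})$.
\end{theorem}
\begin{proof}
The constant $C$ of Theorem \ref{thm:upper} is finite, and so is $B=\sup_{d>0}d^s\sigma(2-d)$. Set
\[
\alpha=1-\frac2s\in(0,1),\qquad m=\lceil k^{1/3}\rceil,\qquad T=m^{1-\alpha},\qquad g(p)=\sum_{i=1}^pi^{\alpha-1}\le\frac{p^\alpha}\alpha ,
\]
and add idle players if $n<m$. For $\theta\in[T,2T]$ let
\[
\Phi_\theta=\max_{1\le|A|\le m}\bigl(\avg(A)+\theta g(|A|)\bigr).
\]

Fix a game in which $w$ takes $t$ points from $\ell$, and consider the ratings just after it. Put $d=r_w-r_\ell$, so that $t\le\sigma(2-d)$ by (\ref{eq:game}). Let $A_p$ consist of the $p$ highest rated players, with ties broken by index. Its average $\mu_p$ is non-increasing in $p$. Let $p(\theta)$ be the least $p$ for which $A_p$ attains $\Phi_\theta$. Since $g$ is increasing, $p(\theta)$ is non-decreasing. So the set
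\[
J=\{\theta\in[T,2T]:\ p(\theta)<m,\ w\in A_{p(\theta)},\ \ell\notin A_{p(\theta)}\}
\]
is an interval. Define the \emph{cost} of the game at $\theta$ to be $t/p(\theta)$ if $\theta\in J$, and $0$ otherwise. The induction in Lemma \ref{lem:growth}, together with (\ref{eq:avg}), shows that for each $\theta$ every final rating is at most
\begin{equation}\label{eq:cost}
\sqrt{Ck/m}+\theta g(m)+(\text{total cost of the $k$ games at }\theta).
\end{equation}

We claim that the cost of each game has mean at most $B/m^2$ over $\theta\in[T,2T]$. We may assume that $J$ is non-empty. For $\theta\in J$ and $p=p(\theta)$, adding $\ell$ and removing $w$ as in Lemma \ref{lem:gap} gives
\[
r_\ell\le\mu_p-\theta(p+1)^\alpha\le\mu_p-\theta p^\alpha
\qquad\text{and}\qquad
r_w\ge\mu_p-\theta(p-1)p^{\alpha-1}.
\]
Take $\theta\le\theta'$ in $J$, and use the bound on $r_\ell$ at $\theta'$ and the bound on $r_w$ at $\theta$. Since $p(\theta')\ge p(\theta)$, we obtain
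\[
d\ge(\theta'-\theta)\,p(\theta)^\alpha+\theta\,p(\theta)^{\alpha-1}.
\]
Let $q$ be the least value of $p(\theta)$ on $J$. The first term shows that $J$ has length at most $d/q^\alpha$. The second shows that $d\ge Tq^{\alpha-1}=(m/q)^{1-\alpha}$. As $\frac{1+\alpha}{1-\alpha}=s-1$, the mean cost is at most
\[
\frac1T\cdot\frac d{q^\alpha}\cdot\frac tq
=\frac{td}{m^2}\Bigl(\frac mq\Bigr)^{1+\alpha}
\le\frac{td^s}{m^2}\le\frac B{m^2},
\]
as claimed. Averaging (\ref{eq:cost}) over $\theta$ now gives
\[
R(n,k)\le\sqrt{Ck/m}+\frac{2m}\alpha+\frac{Bk}{m^2}=O(k^{1/3}).
\]
The matching lower bound is Theorem \ref{thm:lower}.
\end{proof}

The threshold $2$ cannot be lowered. If $\sigma(-z)=\Theta(z^{-s})$ with $0<s<2$, then by Theorem \ref{thm:two} two players already reach order $k^{1/(s+1)}$, which exceeds $k^{1/3}$. We do not treat the borderline $s=2$, nor Shah's variant in which parallel rounds are counted in place of games.

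\subsection{Connection to cup games, carpooling and maximum overhang}\label{sec:related}

Bounding the averages of the top $p$ values for all $p$ at once is an established method in scheduling. For the variable-processor cup game, Kuszmaul and Westover \cite{kw} prove that greedy emptying keeps the average fill of the $p$ fullest cups at most $2n-p$. In our notation this reads $\Phi\le2n$, with $\theta=1$ and $m=n$. The Elo problem calls for two adjustments. Points can move up across wide gaps, so the potential must be allowed to drift, with $\theta$ tuned to the tail of $\sigma$. The size of the set must also be capped, so that the sum of squares can replace the dependence on $n$.

Kuszmaul and Narayanan \cite{kn} determine the trade-off between time and backlog in the same cup game. Their lower bound starts from the argument of Section \ref{sec:lower}, and their upper bound disposes of the analogue of upsets by majorization. Pairing equals also underlies the older cube-root lower bound of Ajtai et al.\ \cite{ajtai} for deterministic online carpooling. Cube-root bounds for that problem are the subject of recent work by Bansal, Prabhu, Singla and Sundaram \cite{bpss}.

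Finally, Shah relates the Elo problem to the maximum overhang of a stack of blocks. There Paterson et al.\ \cite{overhang} prove a cube-root upper bound, also with the help of a second moment. As Shah explains, one obstacle to a reduction is that an upset between distant players is not a local move. In Lemma \ref{lem:growth} such a game causes no difficulty, because it never carries points into the maximizing set. No result from these papers is used in our proofs.

\end{document}
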